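# Approximating the Whole Degree Sequence of Random Hypergraphs via Exchangeable Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly random hypergraph on $n$ vertices with a prescribed number of hyperedges of each size. Suppose that the sizes are at most $K\le n/2$ and that the density of each size is bounded away from one. We show that the vector of all $n$ degrees is within total variation distance $(\log n)^{O(1)}(n^{-1/2}+K/n)$ of $n$ independent copies of one degree, conditioned on their sum. No lower bound on the density is needed. Both terms are optimal in the worst case up to the logarithmic factor, and the second disappears when all hyperedges have the same size. A pointwise version proves the conjecture of Kamčev, Liebenau and Wormald on the degree sequence of a random $k$-uniform hypergraph.

**Keywords:** degree sequence; non-uniform Erdős–Rényi hypergraphs; exchangeable pairs; Poincaré inequality; conditioned product distributions

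## 1. Introduction

When group interactions are recorded as a hypergraph, the vertex degrees are usually the first summary to be inspected. Judging whether they are unusual requires their joint distribution under a null model. This distribution is not a product, because a hyperedge contributes to the degrees of all its members.

Zhu, Xu and Reinert [17] use Stein's method to compare $M$ degrees in a non-uniform Erdős–Rényi hypergraph with Poisson and normal vectors. Their bounds concern small samples of vertices: in their examples with bounded mean degree, the Poisson bound is small for $M=o(\sqrt n)$. The bounds also treat the hyperedge probabilities as known. Here we approximate all $n$ degrees at once. We condition on the numbers of hyperedges of each size, which removes the unknown probabilities.

For graphs, McKay and Wormald [13] proposed modelling the degree sequence by independent binomial variables conditioned on their sum. Liebenau and Wormald [9] completed the proof that this model is valid. For $k$-uniform hypergraphs with $m$ hyperedges, Kamčev, Liebenau and Wormald [8] proved a binomial model when $3\le k<n^{C}$, $C<1/9$ and $\sqrt n<m<\frac ck\binom nk$. They conjectured that a hypergeometric model is valid for all $k$ and essentially all $m$. Greenhill, Isaev, Makai and McKay [4] confirmed this for dense hypergraphs. For $3\le k\le n/2$ and density at most $1/2$, they require mean degree much larger than $nk^4\log n$.

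Results for bipartite graphs [10, 12] apply to further ranges when repeated hyperedges are allowed, with hyperedges of nearly equal sizes. Greenhill and Makai [5] enumerate sparse directed hypergraphs with mixed sizes.

We prove the conjecture of [8] in its whole range. We also obtain a model for arbitrary mixtures of sizes up to $n/(\log n)^{C}$, at all densities bounded away from one, with a nearly optimal worst-case error. No enumeration formula is used.

Section 2 introduces the models. Section 3 states the results and an application, and Section 4 discusses their limitations. The proofs are in the appendix.

## 2. Preliminaries

We write $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. A hypergraph is a set of subsets of $[n]$, each of size at least two. In particular, hyperedges are not repeated.

**Definition 1.** Let $\mathbf m=(m_2,\dots,m_K)$ with $m_K\ge1$. The random hypergraph $\mathbb G_{n,\mathbf m}$ contains, independently for each $k$, a uniformly chosen set of $m_k$ hyperedges of size $k$.

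The Erdős–Rényi hypergraph of [17] includes hyperedges independently, with probabilities depending only on their sizes. Given that its hyperedge counts equal $\mathbf m$, it is distributed as $\mathbb G_{n,\mathbf m}$.

Let $\mathbf Y=(Y_1,\dots,Y_n)$ be the degree vector of $\mathbb G_{n,\mathbf m}$, and let $P$ be its law. Put
$$p_k=m_k\Big/\binom nk,\qquad S=\sum_k km_k,\qquad \lambda=S/n .$$
The law $\nu$ of $Y_1$ is a convolution of hypergeometric laws. The $k$th of these counts the marked items in $m_k$ draws from $\binom nk$ items, of which $\binom{n-1}{k-1}$ are marked.

**Definition 2.** The *conditioned product law* $Q=Q_\nu$ is the law of $n$ independent variables with law $\nu$, conditioned to have sum $S$.

We fix $p^*<1$ and assume that
$$K\le n/2,\qquad p_k\le p^*\quad\text{for all }k. \tag{1}$$
With $S_{<k}=\sum_{j<k}jm_j$, define
$$K^*=\max\Big\{\frac{k^2}{k+S_{<k}}:\ m_k>0,\ S_{<k}>0\Big\},$$
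and set $K^*=0$ if only one size occurs. Always $K^*\le K$.

## 3. Distributional Comparison Results for the Degree Sequence

**Theorem 1.** *There is a constant $C=C(p^*)$ such that, under (1),*
$$d_{TV}(P,Q)\le C(\log n)^C\Big(\frac1{\sqrt n}+\frac{K^*}{n}\Big).$$
*If $\lambda\ge K/5$, the term $K^*/n$ may be omitted.*

**Example 1.**

1. Under (1), the error is $n^{-1/2}(\log n)^{O(1)}$ whenever $K\le\sqrt n$, however sparse or dense the different sizes are.
2. The same rate holds under (1) for $k$-uniform hypergraphs, with any number of hyperedges.
3. One example in [17] includes each hyperedge of size $k\le n$ with probability $cn^{1-k}$. The expected number of size $k$ is at most $cn/k!$. With probability $1-O(1/n)$, no size exceeds $\log n$ and (1) holds with $p^*=1/2$. Given such counts, item 1 applies to all $n$ degrees.

Neither term in Theorem 1 can be removed in general. In particular, the model can fail when different sizes of order $n$ are mixed.

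**Proposition 1.** *Let $K\le n/2$ and $K/\sqrt n\to\infty$. There is $c>0$ such that the following hold for large $n$. For two hyperedges of size $K$, $d_{TV}(P,Q)\ge c/\sqrt n$. For two hyperedges of sizes $\lfloor K/2\rfloor$ and $K$, $d_{TV}(P,Q)\ge cK/n$.*

**Example 2.** Application: assessing fit when the probabilities are unknown.

Let $T$ be any statistic of the degree sequence, such as the maximum or the empirical variance. Construct $Q$ from the observed counts $\mathbf m$, and set $\hat p=Q\{d:T(d)\ge T(\mathbf Y)\}$. If $\mathbf m$ satisfies (1), then under every Erdős–Rényi hypergraph model,
$$\mathbb P(\hat p\le\alpha\mid\mathbf m)\le\alpha+C(\log n)^C\big(n^{-1/2}+K^*/n\big),$$
because the rejection region has $Q$-probability at most $\alpha$. This holds uniformly in $T$ and $\alpha$, with no additional error from estimating parameters.

### 3.1 Pointwise Approximation

**Theorem 2.** *Fix $\varepsilon>0$. Assume (1), $K^*\le n^{1-\varepsilon}$ and $k_0m_{k_0}\ge n^{1/4}$, where $k_0$ is the smallest size present. There are $C,c>0$, depending only on $p^*$ and $\varepsilon$, and a set $\mathfrak W$ of probability at least $1-Ce^{-c\log^2n}$ under both $P$ and $Q$, such that*
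$$\Big|\frac{P(d)}{Q(d)}-1\Big|\le Cn^{-c}\qquad\text{for all }d\in\mathfrak W.$$

For $k$-uniform hypergraphs, $\nu$ is a single hypergeometric law, and the side conditions can be removed.

**Corollary 1.** *Consider a uniformly random $k$-uniform hypergraph with $m$ hyperedges, where $2\le k\le n-2$ and $\min\{m,\binom nk-m\}\to\infty$. There is a set of probability $1-n^{-\omega(1)}$ under both $P$ and $Q$ on which $P(d)=(1+o(1))Q(d)$ uniformly.*

Conjecture 1.5 of [8] is this statement under the stronger assumption $\min\{m,\binom nk-m\}=\omega(\log n)$.

**Remark 1.** As in [8, 9], we compare the probabilities of degree sequences that differ by moving one unit. Those papers find the ratios by a fixed-point argument. We use an exchangeable pair, in the spirit of Stein [14], together with the spectral gap theorem of [1]. It then suffices to bound the ratios from one side at typical sequences.

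We obtain these bounds by redistributing hyperedges between two vertices. This operation underlies the Curveball algorithm [15], and is used to compare numbers of hypergraphs in [18, Section 9.2]. Hyperedges that are larger than the mean degree are added one at a time, as in Lindeberg's method.

## 4. Discussion and Future Work

Whenever the bound in Theorem 1 is small, the dependence between the degrees, given the hyperedge counts, is essentially explained by their fixed sum.

We have not computed the constants or optimised the power of $\log n$, so the bounds are not numerical guarantees for small data sets. For mixed sizes, we do not treat sizes above $n/2$ or densities tending to one. It would be useful to remove the logarithmic factor, and to find the correction to $Q$ when $K^*$ is of order $n$.

## Appendix A. Technical Proofs

### A.1 Conventions and Bernoulli sums

We may assume that $n$ is large. Positive constants $C,c$ depend only on $p^*$, and also on $\varepsilon$ in Theorem 2. The letter $L$ denotes a factor $C(\log n)^C$. All three may change from line to line. Put $\Lambda=(\log n)^{10}$. A quantity is *negligible* if it is at most $Ce^{-c\log^2n}$.

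A *Bernoulli sum* is the law $\nu$ of a finite sum $\xi=\sum_l\xi_l$ of independent indicators with means $\theta_l>0$. For such a law write
$$\bar\xi_l=\xi_l-\theta_l,\quad v_l=\theta_l(1-\theta_l),\quad \lambda=\sum_l\theta_l,\quad V=\sum_lv_l,\quad r_l(y)=\mathbb E[\xi_l\mid\xi=y].$$
Hypergeometric laws are Bernoulli sums [16], and hence so is the degree law.

Chebyshev's inequality and Fourier inversion give $\max_y\nu(y)\asymp(1+V)^{-1/2}$. By Darroch's theorem [2], the maximum is attained at the mean when the mean is an integer. Thus, for any Bernoulli sum with $S=n\lambda$ a positive integer,
$$Q_\nu\le C\sqrt S\,\nu^{\otimes n},\qquad\text{and each marginal of $Q_\nu$ is at most $C\nu$.}\tag{2}$$
If all $\theta_l<1$, put $\omega_l=\theta_l/(1-\theta_l)$. Counting the ways to change a zero into a one gives, for $\nu(y)>0$,
$$\frac{(y+1)\nu(y+1)}{\nu(y)}=\sum_l\omega_l(1-r_l(y)),\qquad \sum_lr_l(y)=y.\tag{3}$$

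We use three standard facts on negative association [3, 7]:

- The $\xi_l$ conditioned on their sum are negatively associated, as are the hyperedge indicators of $\mathbb G_{n,\mathbf m}$.
- Increasing functions of disjoint sets of such variables are negatively associated.
- Chernoff bounds hold for sums of negatively associated indicators.

**Lemma 1.**

*(a) The Bernoulli parameters coming from hyperedges of size $k$ are at most $2(p_k+k/n)$.*

*(b) Let $\nu$ be a Bernoulli sum with $V\ge c\lambda$ and $\lambda\ge\Lambda$, and put $t=\log(n\lambda)$. For integers $y$ with $|y-\lambda|\le 2t\sqrt\lambda$, and for $l\ne l'$,*
$$\nu(y)\ge e^{-Ct^2},\qquad r_l(y)=\theta_l+\frac{v_l(y-\lambda)}V+O\Big(\frac{v_lt^2}\lambda\Big),\qquad \mathbb E[\bar\xi_l\bar\xi_{l'}\mid \xi=y]=O\Big(\frac{v_lv_{l'}t^2}\lambda\Big).$$

*Proof.* (a) Let $M=\binom nk$ and $D=\binom{n-1}{k-1}$. Let $F_j=\mathbb E(1-z)^{X_j}$, where $X_j$ is the number of marked items in $j$ draws. Then $\binom MjF_j$ is the coefficient of $s^j$ in $(1+s)^{M-D}(1+(1-z)s)^D$. Differentiation in $s$ gives
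$$(M-j)F_{j+1}=\big(M-zD-(2-z)j\big)F_j-(z-1)jF_{j-1}.$$
Suppose $1\le z\le M/(2(D+m_k))$. For $j<m_k$, induction gives $F_{j+1}\ge F_j/2>0$, since the right side is then at least $(M-z(D+j))F_j$. So $F_{m_k}=\prod_l(1-z\theta_l)$ has no zero in this range of $z$, which proves (a).

(b) Tilting $\nu$ by $e^{sy}$ gives a Bernoulli sum with variance $Ve^{O(|s|)}$. The tilt with mean $y$ therefore has parameter $s_y=(y-\lambda)/V+O(t^2/\lambda)$. Darroch's theorem gives $s_{y-1}\le\log(\nu(y-1)/\nu(y))\le s_y$. Hence
$$\frac{\nu(y-1)}{\nu(y)}=1+\frac{y-\lambda}V+O(t^2/\lambda).$$
Some point within $2\sqrt\lambda$ of $\lambda$ has mass at least $c/\sqrt\lambda$. Multiplying ratios from that point proves the first claim.

The same ratio estimate holds for the laws $\nu'$ and $\nu''$ obtained by deleting $\xi_l$, or both $\xi_l$ and $\xi_{l'}$. Their values at $y$ are $(1+O(t/\sqrt\lambda))\nu(y)$. The other claims follow from
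$$\mathbb E[\bar\xi_l;\xi=y]=v_l\big(\nu'(y-1)-\nu'(y)\big),$$
$$\mathbb E[\bar\xi_l\bar\xi_{l'};\xi=y]=v_lv_{l'}\big(\nu''(y-2)-2\nu''(y-1)+\nu''(y)\big).\qquad\square$$

### A.2 A comparison lemma

Represent $\mathbf Z\sim Q$ as the row sums of $n$ independent copies of $(\xi_l)$, conditioned on their total. Ignore entries with $\theta_l=1$. Delete a uniformly chosen one, and then turn a zero into a one, choosing its position with probability proportional to $\omega_l$. Let $\mathbf Z'$ be the new row sums. The pair $(\mathbf Z,\mathbf Z')$ is exchangeable.

By [1, Theorem 1.1], this down-up walk has spectral gap at least $1/s$ for any strongly log-concave law on sets of size $s$. Our law has a weighted elementary symmetric polynomial as its generating polynomial. This is real stable, hence strongly log-concave, and it has degree at most $S$. Therefore
$$\operatorname{Var}_Q g\le S\,\mathbb E\big(g(\mathbf Z)-g(\mathbf Z')\big)_+^2\qquad\text{for every }g.\tag{4}$$

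The support of $P$ lies in that of $Q$. Put $f=P/Q$, which is a symmetric function. Let $d^{a\to b}$ be obtained from $d$ by moving one unit from coordinate $a$ to coordinate $b$. For $P(d)>0$ define
$$G(d)=\max\Big\{\Big(1-\frac{f(d^{a\to b})}{f(d)}\Big)_+:\ Q(d^{a\to b})>0\Big\},$$
and put $G(d)=0$ otherwise. Let $q(d)$ be the probability, given $\mathbf Z=d$, that $\mathbf Z'$ is not a permutation of $d$.

**Lemma 2.**

*(a) $d_{TV}(P,Q)^2\le S\,\mathbb E_P[qG^2]$.*

*(b) Let $1/n\le\eta\le(\log n)^{-3}$, and suppose that $\beta=S\,\mathbb E_P[G^2;\sqrt S\,G>\eta]$ is negligible. Then $|f-1|\le C\eta\log^2n$ outside a set that is negligible under both $P$ and $Q$.*

*Proof.* Put $\varphi=\sqrt f$. Then $\varphi(\mathbf Z')\ge(1-G(\mathbf Z))\varphi(\mathbf Z)$. By Cauchy–Schwarz and (4),
$$d_{TV}(P,Q)^2\le1-(\mathbb E_Q\varphi)^2=\operatorname{Var}_Q\varphi\le S\,\mathbb E_P[qG^2].$$
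This proves (a). Under the assumptions of (b), it also shows that a $Q$-median $u_0$ of $\varphi$ is $1+O(\eta)$.

If $g$ vanishes with $Q$-probability at least $1/2$, then $\mathbb E_Qg^2\le2\operatorname{Var}_Qg$. For $u_0\le u\le3/2$, apply (4) to $g=(\varphi-u)_+$. Since $g\ge4\eta\varphi$ on $\{\varphi>u+8\eta\}$,
$$16\eta^2P(\varphi>u+8\eta)\le2\eta^2P(\varphi>u)+2\beta.$$

For $1/2\le u\le u_0$, take $g=(u-\varphi)_+$. Then
$$(g(\mathbf Z')-g(\mathbf Z))_+\le \varphi(\mathbf Z)G(\mathbf Z)\mathbf 1\{\varphi(\mathbf Z')<u\}.$$
If $\sqrt S\,G(\mathbf Z)\le\eta$ and $\varphi(\mathbf Z')<u$, then $\varphi(\mathbf Z)\le2$. By (4) and exchangeability,
$$64\eta^2Q(\varphi<u-8\eta)\le8\eta^2Q(\varphi<u)+2\beta.$$

Iterate both inequalities $\lceil\log^2n\rceil$ times, starting from $u_0$. To finish, use $Q(\varphi>u)\le u^{-2}P(\varphi>u)$ and $P(\varphi<u)\le u^2Q(\varphi<u)$. $\square$

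### A.3 Redistributing hyperedges between two vertices

For $a\neq b$, let $(ab)e$ be the image of a set $e$ under the transposition of $a$ and $b$. For a hypergraph $H$ put
$$R_{ab}=\#\{e\in H:\ a\in e,\ (ab)e\in H\}=R_{ba}.$$
Call $e\in H$ *movable* if $(ab)e\notin H$. There are $s_{ab}=Y_a+Y_b-2R_{ab}$ movable hyperedges, and $Y_a-R_{ab}$ of them contain $a$.

Replacing any subset of the movable hyperedges by their images produces the *$(a,b)$-class* of $H$. On this class, $R_{ab}$, $s_{ab}$, the counts $\mathbf m$ and all degrees other than $Y_a,Y_b$ are constant.

Give a movable hyperedge the sign $+1$ if it contains $a$, and $-1$ otherwise. Given the class, the signs are independent and uniform, with sum $Y_a-Y_b$. A class that contains degree sequence $d$ contains it $\binom{s_{ab}}{d_a-R_{ab}}$ times. Comparing adjacent binomial coefficients and summing over these classes gives
$$\frac{P(d^{a\to b})}{P(d)}\ge\mathbb E\Big[\frac{d_a-R_{ab}}{d_b+1-R_{ab}}\ \Big|\ \mathbf Y=d\Big].\tag{5}$$

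### A.4 Small degrees and small hyperedges

**Lemma 3.** *If $P(d)>0$ and $\Delta=\max_ad_a$, then $G(d)\le C\Delta^2(K+\Delta)/S$.*

*Proof.* We may assume that $\Delta^2(K+\Delta)/S$ is small. We first bound $\mathbb E[R_{ab}\mid\mathbf Y=d]$ by a switching of the standard kind [11].

Let $H$ have degrees $d$, and let $e$ be counted by $R_{ab}$. Choose $z\in e'\in H$ such that
$$a,b\notin e',\qquad z\notin e,\qquad e-a+z\notin H,\qquad e'-z+a\notin H.$$
Of the $S$ pairs $(z,e')$, the first two conditions exclude at most $3K\Delta$. Each of the last two excludes at most $\Delta^2$. Replace $e,e'$ by $e-a+z$ and $e'-z+a$. This preserves $d$ and $\mathbf m$.

To reverse the operation, there are at most $\Delta$ choices for $e'-z+a$. If $b\in e$, there are at most $K\Delta$ choices for the pair $(e-a+z,z)$. If $b\notin e$, the hyperedge $e-a+b$ is still present. It can be chosen in at most $\Delta$ ways, and then $e-a+z$ in at most $\Delta$ ways. Hence
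$$\mathbb E[R_{ab}\mid\mathbf Y=d]\le\frac{\Delta^2(K+\Delta)}{S-3K\Delta-2\Delta^2}.$$
By (5), for $d_a\ge1$,
$$\frac{P(d^{a\to b})}{P(d)}\ge\frac{d_a}{d_b+1}\Big(1-\frac{2\Delta^2(K+\Delta)}S\Big).$$

Since $p_k\le\lambda/(n-1)$ and $\lambda\le\Delta$, Lemma 1(a) gives $\theta_l\le4(K+\Delta)/n\le 4\Delta(K+\Delta)/S\le1/2$. For $y\le\Delta$, the first expression in (3) thus lies between $W-8\Delta(K+\Delta)/n$ and $W$, where $W=\sum_l\omega_l\ge\lambda$. Consequently
$$\frac{Q(d^{a\to b})}{Q(d)}\le\frac{d_a}{d_b+1}\Big(1+\frac{C\Delta(K+\Delta)}S\Big).\qquad\square$$

**Lemma 4.**

*(a) If $K,\lambda\le5\Lambda$, then $d_{TV}(P,Q)\le L/\sqrt n$.*

*(b) If $K,\lambda\le5n^{1/100}$ and $S\ge n^{1/4}$, then $|f-1|\le n^{-c}$ outside a set that is negligible under both laws.*

*Proof.* (a) By Chernoff's bound and Lemma 3, $G(\mathbf Y)\le L/S$ except with negligible probability.

We claim that $\mathbb E_Pq\le3\lambda$, and may assume $\lambda<1/3$. A step of the walk only permutes the row sums unless it deletes from a row with sum at least two, or inserts into a non-empty row. Starting from $P$, these events have probabilities at most $\mathbb E[Y_1(Y_1-1)]/\lambda\le\lambda$ and $S/(n-S)\le2\lambda$, respectively. This proves the claim. Lemma 2(a) now gives $d_{TV}(P,Q)^2\le L\lambda/S=L/n$.

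(b) Except with negligible probability, $\Delta\le Cn^{1/100}$. Apply Lemma 2(b) with $\eta=Cn^{3/100-1/8}$. $\square$

### A.5 Large degrees

**Lemma 5.** *Assume (1) and $\lambda\ge\max\{\Lambda,K/5\}$. Then $|f-1|\le L/\sqrt n$ outside a set that is negligible under both laws. In particular, $d_{TV}(P,Q)\le L/\sqrt n$.*

*Proof.* Put $t=\log S$, so that $\log n\le t=o(\lambda^{1/6})$. Define
$$R_0=\sum_l\theta_l^2=\lambda-V,\qquad\gamma=\frac1V\sum_l\theta_lv_l,\qquad\psi(i,j)=R_0+\gamma(i+j-2\lambda).$$
The $k$th hypergeometric law has variance at least $(1-k/n)(1-p_k)$ times its mean. Using $p_k\le\lambda/(n-1)$ and $K\le5\lambda$, we obtain
$$V\ge c\lambda,\qquad R_0\le C\lambda^2/n,\qquad0\le\gamma\le\min\{1,C\lambda/n\}.\tag{6}$$

**Step 1: identities.** For distinct $a,a',b$ and $T\subseteq[n]\setminus\{a,a',b\}$, let $X_{Ta}$ indicate that $T\cup\{a\}\in H$, and similarly for other unions. Then
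$$R_{ab}-R_{a'b}=\sum_T\Big[(X_{Ta}-X_{Ta'})X_{Tb}+(X_{Tab}-X_{Ta'b})(1-X_{Taa'})\Big].$$
Let $h_{aa'b}$ be the same sum with $X_{Ta}-X_{Ta'}$ and $X_{Tab}-X_{Ta'b}$ replaced by their absolute values. On an $(a,a')$-class, $R_{ab}-R_{a'b}$ is the sum of a fixed set of $h_{aa'b}$ of the $s_{aa'}$ signs. With the convention $0/0=0$, it follows that
$$\mathbb E[R_{ab}-R_{a'b}\mid\mathbf Y=d]=(d_a-d_{a'})\,\mathbb E[h_{aa'b}/s_{aa'}\mid\mathbf Y=d].\tag{7}$$

Put $\delta_a=Y_a-\lambda$ and $\kappa=\mathbb E\delta_1^3=V-2V\gamma$. Exchangeability and $\sum_a\delta_a=0$ give
$$\mathbb E\delta_1\delta_2=-\frac V{n-1},\qquad\mathbb E\delta_1^2\delta_2=-\frac\kappa{n-1},\qquad\mathbb E\delta_1\delta_2\delta_3=\frac{2\kappa}{(n-1)(n-2)}.$$
Independence of the signs, together with symmetry, gives
$$2R_{ab}=Y_a+Y_b-\mathbb E[(Y_a-Y_b)^2\mid(a,b)\text{-class}],$$
$$\mathbb Eh_{aa'b}=\mathbb E[(Y_a-Y_{a'})(R_{ab}-R_{a'b})]=\mathbb E[(Y_a+Y_b-2Y_{a'})R_{ab}].$$
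Thus $2\mathbb Eh_{aa'b}=\mathbb E[(\delta_1+\delta_2-2\delta_3)(\delta_1+\delta_2-(\delta_1-\delta_2)^2)]$. Expanding yields
$$\mathbb ER_{ab}=R_0-\frac V{n-1},\qquad \mathbb Eh_{aa'b}=\frac{nV}{n-1}-\frac{n^2\kappa}{(n-1)(n-2)}=2V\gamma+O(\lambda/n).\tag{8}$$

**Step 2: concentration.** Each $R_{ab}$ is a sum of negatively associated indicators. With probability at least $1-Ce^{-ct^2}$, we therefore have, for all $a\ne b$,
$$|Y_a-\lambda|\le t\sqrt\lambda,\qquad|R_{ab}-\mathbb ER_{ab}|\le t\sqrt{\mathbb ER_{ab}}+t^2.\tag{9}$$

Let $\bar R$ and $\bar h$ be the averages of $R_{ab}$ and $h_{aa'b}$ over distinct indices. If $\lambda\le n^3$, so that $t\le4\log n$, we claim that with probability at least $1-Ce^{-ct^2}$,
$$|\bar R-R_0|\le L\lambda/n,\qquad|\bar h-2V\gamma|\le L\lambda^{3/2}/n.\tag{10}$$

For $|T|=k-1$, let $\alpha_T$ count the hyperedges of size $k$ containing $T$. For $|U|=k+1$, let $\beta_U$ count those contained in $U$. The contributions of size $k$ to $\sum R_{ab}$ and $\sum h_{aa'b}$ are, respectively,
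$$k(k-1)m_k+\sum_T\alpha_T(\alpha_T-1)$$
and
$$2\sum_T\alpha_T(\alpha_T-1)(n-k+1-\alpha_T)+2\sum_U\beta_U(k+1-\beta_U)(k-\beta_U).$$

Put $A_k=\lceil6np_k+\log^2n\rceil$. A union bound gives
$$\mathbb P\big(\max_{|T|=k-1}\alpha_T>A_k\big)\le km_k\frac{(np_k)^{A_k}}{A_k!}\le S2^{-A_k}.$$
We may thus replace $\alpha_T$ by $\min\{\alpha_T,A_k\}$. This changes the sums only with negligible probability, and it changes their means negligibly.

Exchanging one hyperedge of size $k$ now changes the two sums by $O(kA_k)$ and $O(knA_k+nk^2)$. Since $\binom{n-1}{k-1}\ge ckn$, we have $knp_k\le C\lambda$, and hence $kA_k^2\le Ln\lambda$. The sums of the squared changes over all hyperedges are therefore at most
$$Ln^2\lambda^2\qquad\text{and}\qquad Ln^4\lambda^2+Cn^2SK^3\le Ln^4\lambda^3.$$
Azuma's inequality for sampling without replacement, together with (8), proves (10).

Call $d$ *good* if, given $\mathbf Y=d$, the estimates (9), and also (10) when $\lambda\le n^3$, hold with probability at least $1-S^{-10}$. By Markov's inequality, $\mathbf Y$ is good with probability at least $1-Ce^{-ct^2}$.

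**Step 3: three estimates.** Fix a good $d$, and put $i=d_a$ and $j=d_b$. We consider a variable $R$ in two settings:

- In the hypergraph, $R=R_{ab}$, conditioned on $\mathbf Y=d$.
- For two independent rows $(\xi_l)$ and $(\xi_l')$, $R=\sum_l\xi_l\xi'_l$, conditioned on the row sums being $i$ and $j$.

We claim that, in both settings,
$$\mathbb P\big(|R-R_0|>\lambda^{2/3}+2\lambda/n\big)\le S^{-10},\tag{11}$$
$$|\mathbb ER-\psi(i,j)|\le L\lambda/n,\qquad\mathbb E(R-\psi(i,j))^2\le L\lambda^2/n.\tag{12}$$

In the hypergraph, (11) follows from (8) and (9). For independent rows, the unconditional probability in (11) is at most $2e^{-c\lambda^{1/3}}$, whereas $\nu(i)\nu(j)\ge e^{-Ct^2}$. So (11) holds there too.

If $\lambda>n^3$, then (12) follows from (11), because $0\le R\le2\lambda$ and $t\sqrt\lambda\le\lambda^{2/3}\le\lambda/n$. For the rest of the proof of (12), assume $\lambda\le n^3$.

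For independent rows, Lemma 1(b) gives
$$\mathbb ER=\sum_lr_l(i)r_l(j)=\psi(i,j)+O(LR_0/\lambda).$$
Negative correlation within each row gives $\operatorname{Var}R\le\mathbb ER$. By (6), these two facts prove (12) in that setting.

**Step 4: proof of (12) in the hypergraph.** Write $\mathbb E_d$ for expectation given $\mathbf Y=d$. On the event (9), every pair $x\ne z$ satisfies
$$s_{xz}=2V+O(t\sqrt\lambda+\lambda/n).\tag{13}$$
Condition on $\mathbf Y=d$ and on an $(x,z)$-class satisfying (13). The signs are uniform subject to having sum $d_x-d_z=O(t\sqrt\lambda)$. Any prescribed values of $s\le3$ signs therefore have probability $2^{-s}(1+O(t/\sqrt\lambda))$.

The variable $h_{aa'b}$ is a sum of indicators of events, each of which specifies the presence or absence of three hyperedges. Within the class, such an event is either impossible or prescribes at most three signs. Its image under $(xz)$ is correspondingly impossible or prescribes the opposite signs.

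Since $h_{aa'b}\le S$, applying a transposition to the indices changes $\mathbb E_dh_{aa'b}$ by a factor $1+O(t/\sqrt\lambda)$ and an additive term $O(S^{-9})$. Any two triples are related by at most three transpositions. By (6) and (10),
$$\mathbb E_dh_{aa'b}=(1+O(t/\sqrt\lambda))\,\mathbb E_d\bar h+O(S^{-9})=2V\gamma+O(L\lambda^{3/2}/n).$$
Inserting this and (13) into (7) gives
$$\mathbb E_dR_{ab}-\mathbb E_dR_{a'b}=\gamma(d_a-d_{a'})+O(L\lambda/n).$$
Thus $\mathbb E_dR_{ab}-\psi(d_a,d_b)$ varies by at most $L\lambda/n$ over all pairs. Its average is $\mathbb E_d\bar R-R_0=O(L\lambda/n)$. This proves the first part of (12).

Let $\mu=\mathbb ER_{ab}$ be the unconditional mean. On the event (9),
$$(R_{ab}-\mu)^2\le L(R_{ab}+\mu).$$
This is immediate if $R_{ab}\ge1$. If $R_{ab}=0$, it holds because (9) forces $\mu\le4t^2$. By (6) and the first part of (12), we obtain $\mathbb E_d(R_{ab}-\mu)^2\le L\lambda^2/n$. Also
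$$(\psi(i,j)-\mu)^2\le C(\gamma^2t^2\lambda+\lambda^2/n^2)\le L\lambda^2/n.$$
This proves the second part of (12).

**Step 5: comparison of the ratios.** We return to general $\lambda$. Put $A=j+1-\psi(i,j)\asymp\lambda$ and $x=R-\psi(i,j)$. Always $A-x\ge1$, and by (11), $A-x\ge c\lambda$ with probability at least $1-S^{-10}$. Use the identity
$$\frac1{A-x}=\frac1A+\frac x{A^2}+\frac{x^2}{A^2(A-x)}.$$
By (12), in both settings,
$$\mathbb E\frac{i-R}{j+1-R}=1+(i-j-1)\Big(\frac1A+O\Big(\frac L{n\lambda}\Big)\Big).\tag{14}$$

In the hypergraph setting, (5) shows that (14) is a lower bound for $P(d^{a\to b})/P(d)$.

For independent rows, condition on the vector $(\xi_l+\xi'_l)_l$ and repeat the count leading to (5). The only classes that allow row sums $(i-1,j+1)$ but not $(i,j)$ have $R=j+1$. Their total probability is at most $2e^{-c\lambda^{1/3}}$. So, in this setting, the left side of (14) differs by $O(S^{-10})$ from
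$$\frac{\nu(i-1)\nu(j+1)}{\nu(i)\nu(j)}=\frac{Q(d^{a\to b})}{Q(d)}.$$
This ratio is $1+o(1)$. We conclude that, for good $d$,
$$G(d)\le\frac{L\,(1+\max_a|d_a-\lambda|)}{n\lambda}.$$

Let $X=\max_a|Y_a-\lambda|$. Chernoff's bound shows that $\mathbb E[X^2/\lambda;\,X>\sqrt\lambda\log n]$ is negligible. So is $S\,\mathbb P(\mathbf Y\text{ is not good})$. Hence Lemma 2(b) applies with $\eta=L/\sqrt n$. $\square$

### A.6 Adding one large hyperedge

**Lemma 6.** *Let $\Lambda\le k\le n/2$ and $\rho=k/n$. Let $\nu_0$ be a Bernoulli sum with parameters $\theta_l\le\min\{1/2,5\rho\}$ and mean $\lambda_0=S_0/n$, where $S_0$ is a positive integer and $S=S_0+k\le n^2$. Put $\nu=\nu_0*\mathrm{Bernoulli}(\rho)$ and $w=k/S$. Set $\chi=0$ if all $\theta_l=\rho$, and $\chi=1$ otherwise.*

*Let $Q'$ be the law of the sum of a vector with law $Q_{\nu_0}$ and the indicator vector of an independent uniform $k$-subset of $[n]$.*

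*(a) $d_{TV}(Q',Q_\nu)\le L(w/\sqrt n+\chi w^2\rho)$.*

*(b) If $\min\{k,S_0\}\ge n^{1/100}$, then $|Q'/Q_\nu-1|\le L(wn^{-1/200}+\chi w^2\rho)$ outside a set that is negligible under both laws.*

*Proof.* Write $Q=Q_\nu$, $\lambda=S/n$, $N=\lambda S_0$ and $\sigma^2=wS_0$. Then $w\lambda=\rho$, and $\sigma^2$ lies between $\frac12\min\{k,S_0\}$ and $\min\{k,S_0\}$. Note also that
$$S_0<k\quad\Longrightarrow\quad\chi=1,\quad w>1/2,\quad\lambda\le2\rho.\tag{15}$$

We have $\nu([2,\infty))\le\lambda\lambda_0=N/n$. By (2), under either law the probability of an entry greater than one is at most $CN$. Both laws are symmetric, so $d_{TV}(Q',Q)\le CN$. By (15), this proves (a) when $S_0<\Lambda$. From now on, assume $S_0\ge\Lambda$.

Let $\xi_*$ be the new Bernoulli summand, and let $r(y)$ be its conditional mean given the total $y$. For a vector $d$, let $g(d)$ be the probability that independent indicators with means $r(d_1),\dots,r(d_n)$ have sum $k$. Bayes' formula gives
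$$\frac{Q'(d)}{Q(d)}=\frac{g(d)}{\bar g},\qquad \bar g=\mathbb E_Qg=\frac{\nu_0^{*n}(S_0)\,\mathbb P(\mathrm{Bin}(n,\rho)=k)}{\nu^{*n}(S)}\ge\frac c\sigma.\tag{16}$$

**Step 1: sums of functions of $r$.** Let $F:[0,1]\to\mathbb C$ and its first two derivatives be bounded by $C$. We claim that for $\mathbf Z\sim Q$, except with negligible probability,
$$\Big|\sum_aF(r(Z_a))-n\,\mathbb E_\nu F(r)\Big|\le Lw^2(1+\sqrt N).\tag{17}$$
Subtracting an affine function of $y$ from $F(r(y))$ does not change the left side. After this subtraction, (2) allows us to work under $\nu^{\otimes n}$.

Suppose first that $\lambda\le\Lambda$. Let $\omega_*=\rho/(1-\rho)$, and let $r_l^0$ denote the conditional means for $\nu_0$. By (3), for $y\ge1$ in the support of $\nu$,
$$r(y)=\frac{\omega_*y}{D(y)},\qquad D(y)=\omega_*+\sum_l\big[\omega_l(1-r_l^0(y-1))+\omega_*r_l^0(y-1)\big].$$
Since $\omega_l\le10\omega_*$, we have $D(y)\ge D(1)/10\ge\lambda/10$ and $|D(y)-D(1)|\le10\omega_*(y-1)$. Hence $r(y)=O(wy)$ and $r(y)-yr(1)=O(w^2y^2)$.

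Subtract from $F(r(y))$ its affine interpolant at $y=0,1$. The remainder is $O(w^2y^2)$ and vanishes for $y\le1$. After truncation at $y\le6\Lambda$, which has negligible effect, it is bounded by $Lw^2$ and has second moment at most $Lw^4N/n$. Bernstein's inequality gives (17).

Now suppose that $\lambda>\Lambda$. Let $\xi$ denote the total, including $\xi_*$, and let $V$ be its variance. With $v_*=\rho(1-\rho)$,
$$\mathbb E\big[v_l\bar\xi_*-v_*\bar\xi_l+(\rho-\theta_l)\bar\xi_*\bar\xi_l\ \big|\ \xi\big]=0.$$
To check this, multiply by $z^\xi$ and use $\mathbb E[\bar\xi_lz^{\xi_l}]=v_l(z-1)$. Sum over $l$ and apply Lemma 1(b). For $|y-\lambda|\le\sqrt\lambda\log n$, this gives
$$r(y)=\rho+\frac{v_*(y-\lambda)}V+O(L\rho^2/\lambda).$$
By Taylor's formula, $F(r(y))$ is affine on this range up to an error $L\rho^2/\lambda=Lw^2\lambda$. Values outside the range contribute negligibly. Since $N\asymp n\lambda^2$, Hoeffding's inequality gives (17).

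**Step 2: the conditional variance.** Put $v(d)=\sum_ar(d_a)(1-r(d_a))$. We have
$$\mathbb E_\nu[r(1-r)]\ge\frac12\sum_y\min\{\rho\nu_0(y-1),(1-\rho)\nu_0(y)\}\ge c\min\{\rho,\lambda_0\}.$$
For $\lambda_0\le1/2$, the last inequality follows from the term $y=1$. Otherwise, unimodality bounds the sum below by $\rho(1-\max\nu_0)$. Considering parity gives
$$\max\nu_0\le\tfrac12\Big(1+\prod_l(1-2\theta_l)\Big)\le\tfrac12(1+e^{-1}),$$
which proves the inequality in that case too. By Chernoff's bound and (2), $v(\mathbf Z)\ge c\sigma^2$ except with negligible probability.

**Step 3: Fourier inversion.** For $|\tau|\le1$, define $F_\tau$ by
$$\log\big(1+r(e^{\mathrm i\tau}-1)\big)=\mathrm i\tau r+\tau^2F_\tau(r).$$
This function is smooth in $(\tau,r)$, vanishes at $r=0,1$, and is real at $\tau=0$. Hence $|\operatorname{Im}F_\tau(r)|\le C|\tau|r(1-r)$. For all real $\tau$,
$$|1+r(e^{\mathrm i\tau}-1)|\le e^{-r(1-r)(1-\cos\tau)}.$$
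In particular, $\operatorname{Re}F_\tau(r)\le-cr(1-r)$.

Put $\Phi_\tau(d)=\sum_aF_\tau(r(d_a))$ and $x(d)=\sum_ar(d_a)-k$. If $\chi=0$, then $r(y)=wy$ and $x(d)=0$.

Apply (17) to $F(r)=r$, and to $F_\tau$ for $\tau$ in a grid of spacing $n^{-6}$. The function $\Phi_\tau$ is $Cn$-Lipschitz in $\tau$. We obtain a symmetric set $\mathcal A$, with $Q(\mathcal A^c)$ negligible, and a number $B=Lw^2(1+\sqrt N)$, such that for $d,d'\in\mathcal A$ and $|\tau|\le1$,
$$v(d)\ge c\sigma^2,\qquad|x(d)|\le\chi B,\qquad|\Phi_\tau(d)-\Phi_\tau(d')|\le B.$$

For $d\in\mathcal A$,
$$g(d)=\frac1{2\pi}\operatorname{Re}\int_{-1}^1e^{\mathrm i\tau x(d)+\tau^2\Phi_\tau(d)}\,d\tau+O(e^{-c\sigma^2}).$$
Since $|\cos(\alpha+\beta)-\cos\beta|\le|\alpha|(|\alpha|+|\beta|)$, deleting the term $\mathrm i\tau x(d)$ changes this expression by at most
$$C\int_{\mathbb R}|\tau x|\big(|\tau x|+|\tau|^3v(d)\big)e^{-c\tau^2v(d)}\,d\tau\le C(x^2+|x|)\sigma^{-3}.$$
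After this deletion, replacing $\Phi_\tau(d)$ by $\Phi_\tau(d')$ costs at most $CB\sigma^{-3}$. By (16), for $d,d'\in\mathcal A$,
$$\frac{|g(d)-g(d')|}{\bar g}\le\zeta:=\frac{C(B+\chi B^2)}{\sigma^2}\le L\Big(\frac{w^2}{\sigma^2}+w\sqrt{\frac\lambda{S_0}}+\chi w^2\rho\Big).\tag{18}$$
Negligible errors have been absorbed here, since $\zeta\ge n^{-6}$. As $g/\bar g\le C\sigma$, the set $\mathcal A^c$ is also negligible under $Q'$, and $|g/\bar g-1|\le2\zeta$ on $\mathcal A$.

**Step 4: conclusion.** If $S_0\ge k$, then $\lambda/S_0\le2/n$. Otherwise $\lambda\le1$, by (15). In both cases (18) gives (b).

For (a), let $c_1$ be a small constant. If $N\ge c_1$, the first term on the right of (18) is at most a constant times the second. The second is at most $2w/\sqrt n$ when $S_0\ge k$. When $S_0<k$, it equals $\rho/\sqrt N\le C\chi w^2\rho$. This proves (a) for $N\ge c_1$.

If $N<c_1$, the zero-one vectors have $Q$-probability at least $1-CN\ge1/2$. By symmetry they all belong to $\mathcal A$, and $g$ takes a single value $g_0$ on them. Up to a negligible term,
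$$d_{TV}(Q',Q)\le\mathbb E_Q|g-g_0|/\bar g\le CN\zeta\le LNw^2/\sigma^2=L\rho.$$
If $S_0<k$, then $\rho\le4\chi w^2\rho$. If $S_0\ge k$, then $\lambda^2\le2N/n$, so $\rho=w\lambda\le2w/\sqrt n$. $\square$

### A.7 Proofs of Theorems 1 and 2

Take $\Theta=\Lambda$ for Theorem 1, and $\Theta=n^{1/100}$ for Theorem 2.

Suppose first that $K\le5\max\{\Theta,\lambda\}$. Then Lemma 5 applies if $\lambda\ge\Theta$, and Lemma 4 applies otherwise. This proves both theorems in this case, including the last sentence of Theorem 1.

In the remaining case, $\lambda<K/5\le n/10$, and so $S\le n^2$. Put $\lambda_{\le k}=n^{-1}\sum_{j\le k}jm_j$. Let $k_1$ be the largest integer with
$$k_1\le\max\{\Theta,\lambda_{\le k_1}\}.$$
Call a hyperedge *small* if its size is at most $k_1$, and *large* otherwise.

If there are small hyperedges, they form a hypergraph covered by the first case. For Theorem 2, their total size is at least $k_0m_{k_0}\ge n^{1/4}$, as required.

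Replace the large hyperedges by independent uniform sets of the same sizes. The total variation cost is at most the probability of a repetition. This is at most $n^4/\binom n{\lfloor\Theta\rfloor}$, which is negligible.

Add these sets in non-decreasing order of size. If there are no small hyperedges, the indicator vector of the first set has exactly its conditioned product law, and we start from there.

Every large size $k$ exceeds $\Theta$, $k_1$ and $\lambda_{\le k_1}$. By Lemma 1(a), the Bernoulli parameters of the small part are at most
$$2\Big(\frac{\lambda_{\le k_1}}{n-1}+\frac{k_1}n\Big)\le\min\Big\{\frac12,\frac{5k}n\Big\}.$$
Those of earlier large hyperedges are at most $k/n$. Hence Lemma 6 applies to each addition.

Let $S_j$ be the total size after the $j$th addition, and let $w_j,\rho_j,\chi_j$ be its parameters. Then
$$\sum_jw_j\le\sum_j\log(S_j/S_{j-1})\le2\log n.$$
If the added set has size $k$ and $\chi_j=1$, then $S_{<k}>0$ and $S_j\ge k+S_{<k}$. Therefore
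$$\chi_jw_j\rho_j\le K^*/n.$$
Adding an independent vector does not increase total variation distance. Summing the bounds in Lemma 6(a) proves Theorem 1.

For Theorem 2, consider the following relation between two laws:
$$\mu(A)\le e^{\epsilon}\mu'(A)+\delta\quad\text{and}\quad\mu'(A)\le e^\epsilon\mu(A)+\delta\qquad\text{for all }A.$$
It holds with negligible $\delta$ if the likelihood ratio lies in $[e^{-\epsilon},e^\epsilon]$ outside a set that is negligible under both laws. It is preserved by adding an independent vector. Along a chain of laws, it holds with parameters $\sum\epsilon_j$ and $e^{\sum\epsilon_j}\sum\delta_j$.

Our chain has at most $n^2+2$ steps. By Lemmas 4(b), 5 and 6(b), the sum of the $\epsilon_j$ is at most $n^{-c}+L(n^{-1/200}+K^*/n)$. After decreasing $c$, the relation thus holds between $P$ and $Q$ with $\epsilon=n^{-c}$ and negligible $\delta$.

For $A=\{f>e^{2\epsilon}\}$, it gives $P(A)\le e^{-\epsilon}P(A)+\delta$. Hence $Q(A)\le P(A)\le2\delta/\epsilon$, which is negligible. The set $\{f<e^{-2\epsilon}\}$ is treated in the same way, with $P$ and $Q$ interchanged. $\square$

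### A.8 Proof of Corollary 1

Complementing every hyperedge reflects $P$ and $Q$ in the same way, and so does complementing the set of hyperedges. We may thus assume $k\le n/2$ and $m\le\frac12\binom nk$. If $S=km\ge n^{1/4}$, apply Theorem 2 with $K^*=0$.

Suppose that $S<n^{1/4}$. Put $J(d)=\sum_a(d_a-1)_+$ and $j=\lceil m^{1/5}\rceil$, so that $j\to\infty$. We first show that $\{J>j\}$ has probability $n^{-\omega(1)}$ under both laws.

Draw the $m$ hyperedges independently, one vertex at a time. Each of the $S$ draws hits a previously used vertex with conditional probability at most $2S/n$. The hyperedges are distinct with probability at least $1/2$. Hence
$$P(J>j)\le2(2S^2/n)^j=n^{-\omega(1)}.$$

Next, $\nu(y)\le\lambda^y/y!$ and $\lambda<n^{-3/4}$. With $z=n^{1/4}$, we have $\mathbb E_{\nu^{\otimes n}}z^J\le(1+z\lambda^2)^n\le e$. By (2),
$$Q(J>j)\le C\sqrt S\,z^{-j}=n^{-\omega(1)}.$$

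Let $\mathfrak W=\{d:Q(d)>0,\ J(d)\le j\}$. Every $d\in\mathfrak W$ is joined to a zero-one vector by at most $j$ unit moves within $\mathfrak W$. On the zero-one vectors, $f$ equals a positive constant $f_0$. Wherever $f>0$ on $\mathfrak W$, Lemma 3 gives $G\le Cj^3/m=o(1)$.

Applying this bound along the path, first away from the zero-one vector and then back, gives
$$f(d)=\big(1+O(j^4/m)\big)f_0=(1+o(1))f_0.$$
Since $P(\mathfrak W)$ and $Q(\mathfrak W)$ tend to one, $f_0=1+o(1)$. $\square$

### A.9 Proof of Proposition 1

Let the two hyperedges have sizes $k\le K$, and let $J$ be the size of their intersection. The ratio $f$ depends only on $J$. Put $x=k-J$ and $y=K-J$.

By Bayes' formula, as in (16), $f(J)$ is proportional to $\mathbb P(\mathrm{Bin}(x+y,\alpha)=x)$ for $J<k$. Here $\alpha$ does not depend on $J$, and $\alpha=1/2$ if $k=K$. For $J<k-1$, it follows that
$$\frac{f(J+1)}{f(J)}=\frac{xy}{(x+y)(x+y-1)\alpha(1-\alpha)}.$$

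Under $P$, the variable $J$ is hypergeometric, apart from the exclusion of identical hyperedges. It is asymptotically normal, with standard deviation $s\asymp K/\sqrt n\to\infty$. Within $2s$ of its mean, $x\asymp y\asymp K$.

If $k=K$, the increments of $\log f$ in this window are of order $1/K$. Hence $|\log f|\ge cs/K\ge c/\sqrt n$ with $P$-probability at least $c$.

If $k=\lfloor K/2\rfloor$, the second differences of $\log f$ in the window are
$$-\frac{(x-y)^2}{xy(x+y)}+O(K^{-2})\le-\frac cK.$$
For a small constant $c'$, the part of the window where $|\log f|\le c's^2/K$ therefore consists of at most two intervals, of total length at most $s$. Hence $|\log f|\ge cK/n$ with $P$-probability at least $c$.

Both claims now follow from $2d_{TV}(P,Q)\ge\mathbb E_P|1-1/f|$. $\square$
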